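\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}}
\newcommand{\Prob}[1]{\mathrm{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Phase Transition for Non-Linear Age-of-Information in Grids of Energy Harvesting Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a large Internet of Things (IoT) deployment, a status update may pass through many energy harvesting relays. This paper asks how large their batteries must be for the age of information (AoI) not to grow with the network. A mains-powered source generates Poisson updates, which are flooded over a square grid of relays with independent Poisson energy arrivals and batteries of capacity $B$. Service time is negligible, and links are free of errors and interference. Let $\theta<1$ be the ratio of the update rate to the energy rate. We prove a phase transition in the quantity $B(1-\theta)/\theta$. Above a large absolute constant, the AoI at every node obeys an exponential tail bound that is independent of the grid size. This holds for lossless First-Come-First-Served (FCFS) and for Last-Come-First-Served (LCFS) with any positive buffer capacity. Below $1/3$, the AoI under lossless FCFS grows at least linearly with the distance from the source. The critical FCFS battery is therefore of order $1/(1-\theta)$ as $\theta\to1$. For non-decreasing penalty functions of polynomial growth, we also show that the excess penalty caused by harvesting is at most $\zeta^{B-o(B)}$ as $B\to\infty$, uniformly in the grid size, where $\sqrt{\zeta}=(\theta+\sqrt{\theta^2+8\theta})/4$. The exponent is exact beyond the first hop when the source is in a corner. Since $\zeta<\theta$, the excess decays faster across an arbitrarily large grid than across a single energy harvesting transmitter.
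\end{abstract}

\section{Introduction}
Monitoring and control applications in the Internet of Things (IoT) act on the last status they have received, so their quality depends on how old that status is. The usual measure is the \emph{age of information} (AoI) \cite{kaul,survey},
$$\Delta(t)=t-U(t),$$
where $U(t)$ is the generation time of the freshest packet received by time $t$. The damage done by stale data is described by a non-decreasing, and often non-linear, penalty function of the AoI.

Many IoT nodes run on harvested energy, and an update that meets an empty battery has to wait. Zheng, Zhou, Jiang and Niu \cite{zheng} quantify this effect for one transmitter with Poisson status and energy arrivals. For negligible service time they give the average penalty in closed form under the first-come-first-served (FCFS) and last-come-first-served (LCFS) disciplines. They find that the cost of harvesting decays as $\theta^B$, where $B$ is the battery capacity and $\theta$ is the ratio of the status rate to the energy rate. This rule does not tell how to size the batteries of a large network. If every hop added its own cost, no fixed battery would keep distant nodes fresh.

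Most other work on AoI with energy harvesting also treats one or two hops. Ref.~\cite{wu,arafa,bacinoglu} optimize the update times of a single source with a finite battery. Ref.~\cite{elmagid} derives the moment generating function of the AoI for a single transmitter with non-negligible service time. Ref.~\cite{twohop} considers two hops with infinite batteries. For large networks without energy storage, Ref.~\cite{yates} shows that the AoI is additive along a line of memoryless preemptive servers. Ref.~\cite{grid,fpp} show that gossip on a grid of $N$ nodes, all directly reachable by the source, has age of order $N^{1/3}$.

The closest results on large networks come from percolation. Ref.~\cite{dousse} proves that latency is linear in distance when sensors sleep independently. Ref.~\cite{kong} proves a transition from linear to sublinear latency for a message that travels over on-off links with negligible propagation delay. In both papers the availability of nodes or links is independent of the traffic. Nodes that are discharged by the signals they forward appear in the signal-recovery and forest-fire models of \cite{berg,volkov}, which correspond to unit batteries without buffers. Those papers mainly concern the line. For the square lattice, Ref.~\cite{volkov} bounds the time at which the first signal reaches a given node.

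In this paper, the transmitter of \cite{zheng} is placed at every node of a square grid except one, which is a mains-powered source. Updates are flooded over ideal links with negligible service time. The difficulty is that the traffic creates its own obstacles. A relay that is cut off by empty neighbors wastes energy through overflow. It then receives a backlog, empties its battery, and may cut off other relays. We determine, up to a constant factor in $B$, when this feedback stays local under lossless FCFS. The contributions are the following.
\begin{enumerate}
\item If $B(1-\theta)/\theta$ exceeds an absolute constant, the AoI has an exponential tail bound that is uniform in the grid size, the node and the time (Theorem~\ref{thm:bounded}). This covers lossless FCFS and LCFS with any positive buffer capacity. For small $\theta$, one unit of storage is enough.
\item For these disciplines and penalties of polynomial growth, the cost of harvesting is at most $\zeta^{B-o(B)}$ at every node, with an explicit $\zeta<\theta$. For a source in a corner, this exponent is exact at every node beyond the first hop (Theorem~\ref{thm:exponent}).
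\item If $B(1-\theta)/\theta\le1/3$, the AoI under lossless FCFS grows at least linearly with distance (Theorem~\ref{thm:linear}). Hence the critical battery is $\Theta(1/(1-\theta))$ as $\theta\to1$ (Corollary~\ref{cor}).
\end{enumerate}
The upper bounds rest on a sample-path comparison between the network and an integer-valued cellular automaton. We control the automaton by a weighted version of Toom's contour argument \cite{toom}, in the cycle form of Swart, Szab\'o and Toninelli \cite{sst}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:bounded} and~\ref{sec:linear} treat the two regimes. Section~\ref{sec:num} evaluates the resulting formulas, and Section~\ref{sec:con} lists what remains open. The proofs are in the appendices.

\section{System Model}\label{sec:model}
The network is the grid $V=\{0,\dots,n\}^2$, $n\ge1$, with links between nearest neighbors. One node $o$ is the source, and the others are relays. The hop distance from $o$ to $v$ is written $|v|$. A broadcast takes no time and is heard by all neighbors of the sender.

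\subsection{Status Update Model}
The source generates packets $1,2,\dots$ as a Poisson process of rate $\lambda$ and broadcasts each one at once. Let $a(t)$ be the number generated by time $t$, and let $a(\tau,t]=a(t)-a(\tau)$. Relay buffers are empty at time $0$. A \emph{flooding discipline} is any causal rule with three properties.
\begin{enumerate}
\item A relay admits a packet if and only if it is fresher than all packets that the relay has heard before. It broadcasts each admitted packet at most once.
\item A relay never keeps a packet waiting while it has energy.
\item A relay may discard waiting packets, but never the freshest packet it has heard.
\end{enumerate}
FCFS with an infinite buffer, which we call \emph{lossless FCFS}, is a flooding discipline. So is LCFS with a buffer of any capacity $K\ge1$ from which the oldest packet is pushed out. FCFS with a finite buffer that blocks new packets is not.

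Let $I_v(t)$ and $N_v(t)$ be the largest indices that $v$ has heard and broadcast by time $t$, or $0$ if there are none. We put $I_o=N_o=a$. For a relay, $I_v(t)$ is the maximum of $N_u(t)$ over its neighbors $u$.

\subsection{Energy Model}
Relay $u$ receives energy packets as a Poisson process $\Pi_u$ of rate $r>\lambda$. All processes are independent. A broadcast uses one energy packet. The battery holds $B\ge1$ of them and is full at time $0$, and energy that finds it full is lost. The source needs no harvested energy, but we give it an unused process $\Pi_o$ to simplify notation. We choose the time unit so that $r=1$, and write
$$\theta=\lambda/r=\lambda,\qquad \omega=\frac{1-\theta}{\theta}.$$

The battery enters the analysis through a min-plus expression of the kind used in network calculus \cite{netcal}:
\begin{equation}\label{eq:H}
H_u(t)=B+\min_{0\le\tau\le t}\left\{I_u(\tau)+\Pi_u(\tau,t]\right\}.
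\end{equation}

\begin{lemma}\label{lem:minplus}
Under any flooding discipline, every relay satisfies $N_u(t)\ge\min\{I_u(t),H_u(t)\}$. Under lossless FCFS, it also satisfies $N_u(t)\le H_u(t)$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:minplus}.
\end{pf}

We call $u$ \emph{ready for $k$} at time $t$ if $u=o$ or $H_u(t)\ge k$. By Lemma~\ref{lem:minplus}, the property $N_u(t)\ge k$ spreads along any path of nodes that are ready for $k$.

\subsection{Objective Functions}
The AoI $\Delta_v(t)$ is $t$ minus the generation time of packet $I_v(t)$, where packet $0$ has generation time $0$. The \emph{lag} of $v$ is $Q_v(t)=a(t)-I_v(t)$. For a non-decreasing penalty function $g\ge0$, let
$$C_v(t)=\E\left[g(\Delta_v(t))\right].$$
Our bounds hold for all $t$, or for all large $t$, so they also bound the expected long-term average penalty.

With mains-powered relays, every node would have the age $\Delta_o(t)$, whose limiting law is exponential with rate $\lambda$. This is the average-power-constrained benchmark of \cite{zheng}. The cost of harvesting at $v$ is thus $C_v(t)-C_o(t)\ge0$.

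\section{Bounded-Age Regime}\label{sec:bounded}
We first mark the moments at which a relay harvests unusually little. These marks do not depend on the traffic. We then bound the lag of every node by a function of the marks, and show that this function is small when the marks are rare.

\subsection{Energy Shortages}
Fix $0<\rho<\rho'<1$ and $c>0$, and put $L=2c/(\rho'-\rho)$. \emph{Block} $m\ge0$ is the interval $(mL,(m+1)L]$, with time $0$ assigned to block $0$. For each node $u$, run a counter that starts from $0$ in each block and grows at rate $\rho'$. At each point of $\Pi_u$, its value $Z$ is replaced by $\max\{Z-1,0\}$. Whenever it reaches $c$, an \emph{alarm} occurs and the counter returns to $0$.

A pair $x=(u,m)$ is called a \emph{site}. Let $\eta(u,m)$ be the number of alarms of $u$ in block $m$, with $\eta=0$ for $m<0$. Let $A_u(\tau,t]$ be the number of alarms of $u$ in $(\tau,t]$.

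\begin{lemma}\label{lem:alarm}
The variables $\eta(x)$ are independent, and $\Prob{\eta(x)\ge j}\le p^j$ for $j\ge0$, where
\begin{equation}\label{eq:p}
p=\frac{\gamma(1-\rho')L}{e^{\gamma c}-1-\gamma c},\qquad\gamma=\frac1{\rho'}-1 .
\end{equation}
If $\tau\le t$ lie in blocks $m'$ and $m$, then
\begin{equation}\label{eq:block}
\rho(t-\tau)\le\Pi_u(\tau,t]+c\left(3+A_u(\tau,t]-(m-m')\right).
\end{equation}
\end{lemma}
\begin{pf}
See Appendix~\ref{app:alarm}.
\end{pf}

A \emph{walk of length $s$} is a sequence of $s$ sites in which consecutive sites differ by at most one in each coordinate. Repetitions are allowed. For $x\in V\times\Z$, consider the walks of length $s$ in $V\times\Z$ that visit $x$ and visit no block later than that of $x$. Let $\W_s(x)$ be the family of all subsets of their ranges. Then $|\W_s(x)|\le s\,27^{s-1}2^s\le108^s$. We write $\eta(W)=\sum_{x\in W}\eta(x)$, and likewise for other functions of sites.

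We will choose the parameters so that some $y>1$ satisfies
\begin{equation}\label{eq:hyp}
y^2p\le\tfrac12,\qquad q:=216\,y^{-1/96}\le\tfrac1{10}.
\end{equation}
In that case $\E[y^{2\eta(x)}]\le2$. Since $y^{\eta(W)}\le y^{2\eta(W)-s/96}$ when $\eta(W)\ge s/96$, it follows that
\begin{equation}\label{eq:peierls}
\sum_{W\in\W_s(x)}\E\left[y^{\eta(W)};\ \eta(W)\ge s/96\right]\le q^s .
\end{equation}

\subsection{Propagation of Shortages}
Fix a time $T$, and let $M$ be its block. Some sites in blocks $0,\dots,M$ will be declared \emph{erased}. Let $\psi=\eta$ on the other sites of these blocks, and let $\psi=0$ elsewhere. We call $\psi$ \emph{sparse} if
$$\psi(W)<n/96\qquad\text{for all }x\in V\times\{0,\dots,M\}\text{ and }W\in\W_n(x).$$

To remove the boundary of the grid, we fold the plane onto it by
$$\pi(u_1,u_2)=\left(\mathrm{dist}(u_1,2n\Z),\ \mathrm{dist}(u_2,2n\Z)\right).$$
This map sends neighbors in $\Z^2$ to neighbors in $V$ and is the identity on $V$. It acts on sites through their first component. Put $\tilde\psi=\psi\circ\pi$.

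Let $e_1,e_2$ be the unit steps in space and $e_0$ the unit step in the block index. Consider the equation
\begin{equation}\label{eq:G}
G(x)=\tilde\psi(x)+\max\Big\{G(x-e_0)-1,\ \min\{G(x+e_1),G(x+e_2)\}\Big\}
\end{equation}
on $\Z^2\times\Z$. Let $G_R$ be zero where $u_1+u_2-m\ge R$, and let it satisfy (\ref{eq:G}) elsewhere. This defines non-negative integers $G_R(x)$ recursively. They increase with $R$, and their limit $G$ satisfies (\ref{eq:G}).

One should think of $cG(u,m)$ as a bound on how far $\pi(u)$ falls behind. Its own alarms add to the bound. It inherits the smaller bound of two neighbors, and it recovers one unit per block. A node $w\in V$ is \emph{quiet} in block $m$ if $G(w,m)=0$.

\begin{lemma}\label{lem:contour}
Let $\psi$ be sparse, and let $x\in\Z^2\times\{0,\dots,M\}$.
\begin{enumerate}
\item If $G(x)\ge h$ for an integer $h\ge1$, then $\psi(W)\ge(h+s)/12$ for some $s\ge1$ and $W\in\W_s(\pi(x))$.
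\item Suppose that $G>0$ at $D\ge1$ consecutive sites of a row or column in one block, starting at $x$. Then $D<n$, and $\psi(W)\ge s/48$ for some $s\ge D$ and $W\in\W_s(\pi(x))$.
\end{enumerate}
\end{lemma}
\begin{pf}
See Appendix~\ref{app:contour}.
\end{pf}

The next lemma links $G$ to the network. Let $\Lambda(\tau,t]$ count the alarms in $(\tau,t]$ that belong to erased sites.

\begin{lemma}\label{lem:compare}
Let $\psi$ be sparse, and consider any flooding discipline. Suppose that $b:[0,T]\to\mathbb R$ satisfies
\begin{equation}\label{eq:ceiling}
b(t)-b(\tau)\le B-3c+\rho(t-\tau)-c\Lambda(\tau,t]\qquad\text{for all }\tau\le t.
\end{equation}
Suppose also that, for every $t\le T$, some node $w$ that is quiet in the block of $t$ has $I_w(t)\ge b(t)$. Then, for every $u\in\Z^2$ and every $t\le T$, with $m$ the block of $t$,
$$N_{\pi(u)}(t)\ge\lfloor b(t)-cG(u,m)\rfloor .$$
\end{lemma}
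\begin{pf}
See Appendix~\ref{app:compare}.
\end{pf}

Lemma~\ref{lem:compare} holds on each sample path, so $b$ and the erased sites may depend on the future. An alarm can be paid for in two ways. If it is kept, it contributes to $G$. If it is erased, it lowers the reference curve $b$ of the whole network by $c$. We erase the alarms that could isolate the source or split the grid.

\begin{lemma}\label{lem:erase}
Assume (\ref{eq:hyp}), and let $-1\le M_0\le M$. The erased sites can be chosen so that the following hold.
\begin{enumerate}
\item $\psi$ is sparse, and $o$ is quiet in blocks $0,\dots,M_0$.
\item For $j\ge1$, the number $\Lambda_j$ of alarms of erased sites in blocks later than $M-j$ satisfies $\E[y^{\Lambda_j}]\le e^j$.
\item The probability that some site in a block later than $M_0$ is erased is at most $(M-M_0)(4q)^n$.
\end{enumerate}
\end{lemma}
\begin{pf}
See Appendix~\ref{app:erase}.
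\end{pf}

Together these lemmas give the first main result.

\begin{theorem}\label{thm:bounded}
Let $\omega_0=2\times10^4$. For each $\theta\in(0,1)$ there are $\nu_0,\alpha>0$ with the following property. If $B(1-\theta)/\theta\ge\omega_0$, then for every grid size, source position and flooding discipline, every node $v$, and all $t,\beta\ge0$,
\begin{align}
\Prob{Q_v(t)>2B+\beta}&\le3e^{-\nu_0\beta},\label{eq:lagtail}\\
\Prob{\Delta_v(t)>4B/\lambda+\beta}&\le4e^{-\alpha\beta}.\label{eq:agetail}
\end{align}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:bounded}.
\end{pf}

In particular, the average AoI is bounded independently of $n$, and so is every exponential penalty with exponent below $\alpha$. The relays need no knowledge of their positions or of other batteries. The constant $\omega_0$ is large because the counting in (\ref{eq:peierls}) is crude. It is not meant as a design value.

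\subsection{Asymptotic Regime: $B\to\infty$}
For a single transmitter, the cost of harvesting decays as $\theta^B$ \cite[Corollary~1]{zheng}. In the grid, $\theta$ is replaced by
\begin{equation}\label{eq:zeta}
\zeta=\left(\frac{\theta+\sqrt{\theta^2+8\theta}}{4}\right)^2 .
\end{equation}
This number lies in $(0,1)$ and satisfies $2\zeta=\theta(1+\sqrt\zeta)$. Hence $\zeta<\theta$, and
\begin{equation}\label{eq:root}
\lambda(\zeta^{-1}-1)=2(1-\sqrt\zeta).
\end{equation}

\begin{theorem}\label{thm:exponent}
Fix $\theta\in(0,1)$, $\varepsilon\in(0,1)$ and a non-decreasing $g\ge0$ that is bounded by a polynomial. There is $B_0$ such that the following hold for all $B\ge B_0$, every grid size and every flooding discipline.
\begin{enumerate}
\item For every source position, every node $v$ and all $t\ge0$,
$$\Prob{\Delta_v(t)\ne\Delta_o(t)}\le\zeta^{(1-\varepsilon)B},\qquad C_v(t)-C_o(t)\le\zeta^{(1-\varepsilon)B}.$$
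\item If $o$ is a corner, $|v|\ge2$, and $g$ is not constant on $(0,\infty)$, then for all $t\ge B^2$,
$$C_v(t)-C_o(t)\ge\zeta^{(1+\varepsilon)B}.$$
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:exponent}.
\end{pf}

To exponential order, $\zeta^B$ is the probability that one burst of updates empties two relays together. Two relays form a smallest cut of the grid. Theorem~\ref{thm:exponent} shows that the other cuts, however numerous, and all cascades of shortages leave this exponent unchanged.

\section{Linear-Age Regime}\label{sec:linear}
We now show that the condition in Theorem~\ref{thm:bounded} is necessary up to its constant. Let $p_c$ be the critical probability of site percolation on $\Z^2$. We use two classical facts. First, $p_c\ge1/2$ \cite{grimmett}. Second, if nodes are open independently with probability below $p_c$, then the probability of an open path from a given node to distance $l$ decays exponentially in $l$ \cite{menshikov,ab}.

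Let $\sigma$ be the root in $(0,1)$ of $\sigma=e^{-(1-\sigma)/\theta}$. This is the parameter of the D/M/1 queue. Thus $\sigma^B$ is the stationary probability that a packet finds an empty battery at a lossless transmitter with periodic input of rate $\lambda$.

\begin{theorem}\label{thm:linear}
Suppose that $\sigma^B>1-p_c$, which holds in particular if $B(1-\theta)/\theta\le1/3$. Then there are $C,\kappa>0$, depending only on $\theta$ and $B$, such that under lossless FCFS
$$\Prob{\Delta_v(t)\le\kappa|v|}\le Ce^{-\kappa|v|}$$
for every grid size, source position and node $v$, and all $t\ge C|v|$.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:linear}.
\end{pf}

In this regime every unbounded penalty diverges with the distance, although each relay harvests more energy than it needs. The proof also applies to a line of relays, where $p_c=1$, and there it gives linear growth for every $B$. Theorems~\ref{thm:bounded} and~\ref{thm:linear} combine as follows.

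\begin{corollary}\label{cor}
Let $B^*(\theta)$ be the least $B$ for which $\E[\Delta_v(t)]$ under lossless FCFS is bounded over all $n$, $o$, $v$ and $t$. Then
$$\frac{\theta}{3(1-\theta)}<B^*(\theta)\le\left\lceil\frac{\omega_0\,\theta}{1-\theta}\right\rceil .$$
\end{corollary}

\section{Numerical Analysis}\label{sec:num}
TABLE~\ref{tbl} evaluates the constants in Theorems~\ref{thm:exponent} and~\ref{thm:linear}. The third column compares a grid with a corner source to the single transmitter of \cite{zheng}. It is the limiting ratio of the batteries that they need for the same excess penalty, as that excess tends to zero. The ratio approaches $3/4$ as $\theta\to1$. The last column lists the batteries with $\sigma^B>1/2$, for which Theorem~\ref{thm:linear} gives linear growth. At $\theta=0.99$, for example, a battery of $34$ energy packets is still too small.

\begin{table}[h]
\centering
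\caption{Battery exponents, and batteries that give linear AoI under lossless FCFS.}
\label{tbl}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$&$\zeta$&$\ln\theta/\ln\zeta$&$\sigma$&Linear growth\\
\hline
0.80&0.745&0.759&0.629&$B=1$\\
0.90&0.870&0.754&0.807&$B\le3$\\
0.95&0.934&0.752&0.902&$B\le6$\\
0.99&0.987&0.750&0.980&$B\le34$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:con}
With Poisson arrivals, ideal links and negligible service time, a battery that depends only on $\theta$ keeps a flooded grid of any size fresh. Under lossless FCFS the required battery is of order $1/(1-\theta)$ as $\theta\to1$, and a battery smaller by a sufficiently large constant factor makes the AoI grow with distance. For large batteries and penalties of polynomial growth, the cost of harvesting decays faster than on a single link.

We have not located the critical point beyond a constant factor, nor excluded an intermediate regime between bounded and linear AoI. Theorem~\ref{thm:linear} does not cover LCFS, which can skip packets and may need less storage. Positive service times, interference and irregular node placement also remain to be studied.

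\appendices
\section{Proof of Lemma~\ref{lem:minplus}}\label{app:minplus}
Almost surely, no two Poisson points coincide. Suppose that $N_u(t)<I_u(t)$. Then the freshest packet heard by $u$ is waiting, so the battery is empty at time $t$. Let $\tau$ be the last time in $(0,t]$ at which $u$ lost an energy packet, or $0$ if there is none. At time $\tau$ the battery is full and the buffer is empty. Hence $u$ makes exactly $B+\Pi_u(\tau,t]$ broadcasts in $(\tau,t]$. They carry distinct packets admitted after $\tau$, whose indices exceed $I_u(\tau)$. Therefore
$$N_u(t)\ge I_u(\tau)+B+\Pi_u(\tau,t]\ge H_u(t).$$

Under lossless FCFS, every node broadcasts the packets in order and without gaps. For every $\tau\le t$, this gives $N_u(t)\le N_u(\tau)+B+\Pi_u(\tau,t]$. Since $N_u(\tau)\le I_u(\tau)$, the second claim follows.

\section{Proof of Lemma~\ref{lem:alarm}}\label{app:alarm}
Different sites use independent Poisson increments. Let $f(Z)=e^{\gamma Z}-1-\gamma Z$, which is non-negative on $\mathbb R$ and vanishes at $0$. Then $f(\max\{Z-1,0\})\le f(Z-1)$. Before the first alarm of a block, the drift of $f(Z)$ is therefore at most
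$$\rho'f'(Z)+f(Z-1)-f(Z)=e^{\gamma Z}(\gamma\rho'-1+e^{-\gamma})+\gamma(1-\rho')\le\gamma(1-\rho'),$$
because $\gamma\rho'=\gamma/(1+\gamma)\le1-e^{-\gamma}$. Stop at the first alarm or at the end of the block. Dynkin's formula gives $f(c)\Prob{\eta\ge1}\le\gamma(1-\rho')L$. The strong Markov property then gives $\Prob{\eta\ge j}\le p^j$.

The counter stays in $[0,c]$. It falls by at most $1$ at an energy arrival and by $c$ at an alarm. So, on a subinterval of one block, $\rho'$ times the length is at most the number of energy arrivals, plus $c$ times the number of alarms, plus $c$. Adding the $m-m'+1$ pieces of $(\tau,t]$ yields
$$\rho'(t-\tau)\le\Pi_u(\tau,t]+c\left(A_u(\tau,t]+m-m'+1\right).$$
Subtracting $(\rho'-\rho)(t-\tau)\ge2c(m-m'-1)$ gives (\ref{eq:block}).

\section{Proof of Lemma~\ref{lem:contour}}\label{app:contour}
We first show that $G(x)\ge h\ge1$ implies the existence of a closed walk from $x$ in $\Z^2\times\Z$, visiting no later block, whose length $s$ and range $W$ satisfy
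\begin{equation}\label{eq:cycle}
\tilde\psi(W)\ge(h+s)/3 .
\end{equation}
The walk is a weighted analogue of the Toom cycles in \cite{sst}.

Choose $R$ with $G_R(x)\ge h$. A site $z$ with $G_R(z)>0$ is a \emph{leaf} if $G_R(z)=\tilde\psi(z)$. Otherwise it is a \emph{carry} if $G_R(z)=\tilde\psi(z)+G_R(z-e_0)-1$, and a \emph{fork} if not. By (\ref{eq:G}), $G_R$ is positive at $z-e_0$ for a carry, and at both $z+e_1$ and $z+e_2$ for a fork. Form a directed graph with two vertices $z^\downarrow,z^\uparrow$ for each site with $G_R(z)>0$, and with the arcs
\begin{align*}
\text{leaf:}\quad&z^\downarrow\to z^\uparrow;\\
\text{carry:}\quad&z^\downarrow\to(z-e_0)^\downarrow,\qquad(z-e_0)^\uparrow\to z^\uparrow;\\
\text{fork:}\quad&z^\downarrow\to(z+e_1)^\downarrow,\qquad(z+e_1)^\uparrow\to(z+e_2)^\downarrow,\qquad(z+e_2)^\uparrow\to z^\uparrow .
\end{align*}
By induction along the recursion that defines $G_R$, there is a directed path from $z^\downarrow$ to $z^\uparrow$ that visits no block later than that of $z$. Take such a path for $x$ and remove its loops.

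Suppose that the resulting path uses $J$ middle arcs of forks and $P$ downward arcs of carries. Its total displacement is zero. So it uses $J$ fork arcs of each of the three kinds, and $P$ upward arcs of carries. Omitting the leaf arcs, which do not move, we get a closed walk of length $s=3J+2P+1$.

The path has $J+1$ maximal runs of $\downarrow$-vertices, each ending at a leaf. The runs occupy disjoint sets of sites, because the path has no loops. At a fork, $G_R(z)\le\tilde\psi(z)+G_R(z+e_1)$. Hence the value of $G_R$ at the start of a run is at most the sum of $\tilde\psi$ over the run, minus the number of carries in it. This value is at least $h$ for the first run and at least $1$ for the others. Therefore
$$\tilde\psi(W)\ge h+J+P\ge h+(s-1)/3\ge(h+s)/3,$$
which is (\ref{eq:cycle}).

Next we project to the grid. On the range of a walk of length at most $n$, the map $\pi$ is at most four-to-one. Consider a walk of length $s\ge n$ that visits no block later than $M$. It is covered by at most $2s/n$ subwalks of length $n$. By sparseness, its range has $\tilde\psi$-weight less than $(2s/n)(4n/96)=s/12$. We conclude the following.

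$(*)$ If a walk of length $s$ visits no block later than $M$, and its range satisfies $\tilde\psi(W)\ge s/12$, then $s<n$ and $\psi(\pi(W))\ge\tilde\psi(W)/4$.

Part 1 follows from (\ref{eq:cycle}) and $(*)$.

For part 2, take a closed walk satisfying (\ref{eq:cycle}) from each of the $D$ sites, and let $s_i$ be their lengths. Measured along the row or column, the $i$-th walk stays in the open interval of length $s_i$ centered at its starting site. The union of these intervals has length at least $D$. By the Vitali covering lemma, some disjoint subfamily has total length $S\ge D/3$. The corresponding walks have disjoint ranges. Traverse the $D$ sites in order, and perform each selected closed walk on reaching its starting site. The resulting walk has a length $s$ with $D\le s\le4S$, and its range has weight at least $S/3\ge s/12$. Now apply $(*)$.

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
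We prove by induction on $k\ge1$ that, for all $u$ and $t$,
\begin{equation}\label{eq:ind}
k\le b(t)-cG(u,m)
\end{equation}
implies $N_{\pi(u)}(t)\ge k$. Assume this for all smaller positive indices.

\emph{Step 1: (\ref{eq:ind}) implies that $w=\pi(u)$ is ready for $k$ at time $t$.} Otherwise $w$ is a relay, and by (\ref{eq:H}) there is $\tau\le t$, in a block $m'$, such that
$$j:=I_w(\tau)+1\le k-B-\Pi_w(\tau,t].$$
Then $1\le j<k$, and every neighbor of $w$ has $N<j$ at time $\tau$. Let
$$\mu=\min\{G(u+e_1,m'),\,G(u+e_2,m')\}.$$
The induction hypothesis gives $j>b(\tau)-c\mu$. Iterating (\ref{eq:G}) gives
$$G(u,m)\ge\mu+\sum_{l=m'}^m\psi(w,l)-(m-m')\ge\mu+A_w(\tau,t]-\Lambda(\tau,t]-(m-m').$$
Together with (\ref{eq:ceiling}) and (\ref{eq:block}), this yields
$$b(t)-b(\tau)\le B+\Pi_w(\tau,t]+c\left(G(u,m)-\mu\right).$$
By (\ref{eq:ind}), it follows that
$$k\le b(\tau)-c\mu+B+\Pi_w(\tau,t]<j+B+\Pi_w(\tau,t]\le k,$$
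a contradiction.

\emph{Step 2: packet $k$ crosses the grid in both directions.} Assume (\ref{eq:ind}), and let $w_0$ be a node that is quiet in block $m$ and has $I_{w_0}(t)\ge b(t)\ge k$. If $G(x)=0$, then $G(x+e_1)=0$ or $G(x+e_2)=0$. Starting from a zero of $G(\cdot,m)$, we can thus move through zeros in direction $e_1$ for as long as a step in direction $e_2$ would not lead to a zero. By Lemma~\ref{lem:contour}, part 2, this lasts fewer than $n$ steps. The same holds with the directions exchanged.

So there is an infinite path of zeros from $w_0$ with infinitely many steps $e_1$, infinitely many steps $e_2$, and no other steps. Its image $\mathcal K$ under $\pi$ is connected, and contains both a left--right and a top--bottom crossing of $V$. By Step 1, all nodes of $\mathcal K$ are ready for $k$. Hence they all have $N\ge k$ at time $t$.

\emph{Step 3: packet $k$ reaches $\pi(u)$.} By (\ref{eq:G}), there is an infinite path from $u$, with steps in $\{e_1,e_2\}$, along which $G(\cdot,m)$ does not increase. By Step 1, its image consists of nodes that are ready for $k$. At least one coordinate tends to infinity along the path, so the image joins two opposite sides of $V$. A left--right and a top--bottom crossing of a grid share a node. The image therefore meets $\mathcal K$, and $N_{\pi(u)}(t)\ge k$.

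\section{Proof of Lemma~\ref{lem:erase}}\label{app:erase}
A \emph{candidate} is a triple $(x,s,W)$ with $W\in\W_s(x)$ of one of two types. In the first type, $x=(o,m)$ with $0\le m\le M_0$. In the second type, $s=n$ and $x\in V\times\{0,\dots,M\}$.

Start with no erased sites. While some candidate has $\psi(W)\ge s/96$, take the first one in a fixed enumeration. Replace $W$ by its subset on which $\psi>0$, which again gives a candidate, and erase that subset. The procedure stops, because there are finitely many sites in blocks $0,\dots,M$. At the end $\psi$ is sparse. By Lemma~\ref{lem:contour}, part 1, the source is quiet in blocks $0,\dots,M_0$.

The erased sets are disjoint, and each satisfies $\eta(W)\ge s/96$. A site in a block later than $M-j$ can only be erased by a candidate whose $x$ also lies in such a block. Therefore
$$y^{\Lambda_j}\le\sum_{\mathcal F}\ \prod_{(x,s,W)\in\mathcal F}y^{\eta(W)}\mathbf 1\{\eta(W)\ge s/96\},$$
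where $\mathcal F$ ranges over the finite families of these candidates with pairwise disjoint sets $W$. The factors in each product are independent. Using (\ref{eq:peierls}) and $\prod_i(1+w_i)\le\exp\sum_iw_i$, we get
$$\E[y^{\Lambda_j}]\le\exp\Big(j\sum_{s\ge1}q^s+j(n+1)^2q^n\Big)\le e^j .$$

Finally, a site in a block later than $M_0$ can only be erased by a candidate of the second type with $x$ in such a block. Part 3 follows from (\ref{eq:peierls}) and $(n+1)^2\le4^n$.

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
Choose
$$c=\frac B3,\qquad\rho'=\frac{2}{2+\omega},\qquad d=\frac{\rho'-\lambda}4,\qquad\rho=\lambda+2d .$$
Then $L=c/d$, $\gamma=\omega/2$ and $(1-\rho')/d=4(1+\omega)$. Put $\xi=\gamma c=\omega B/6$, so that $\xi>3300$ and $\omega\le6\xi$. By (\ref{eq:p}),
$$p\le\frac{4\xi(1+6\xi)}{e^\xi-1-\xi}\le\frac12e^{-\xi/2}.$$
Hence (\ref{eq:hyp}) holds with $y=e^{\xi/4}$, and $y^{1/c}=e^{\omega/8}$.

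Fix $T$ and apply Lemma~\ref{lem:erase} with $M_0=M$. Define
$$b(t)=\inf_{0\le\tau\le t}\left\{a(\tau)+\rho(t-\tau)-c\Lambda(\tau,t]\right\}.$$
This function satisfies (\ref{eq:ceiling}). Moreover $b\le a=I_o$, and $o$ is quiet in blocks $0,\dots,M$. Since $I_v\ge N_v$, Lemma~\ref{lem:compare} gives
$$Q_v(T)\le a(T)-b(T)+cG(v,M)+1.$$
If $\tau$ lies in block $M-j+1$, then $\Lambda(\tau,T]\le\Lambda_j$ and $d(T-\tau)\ge(j-2)c$. As $2c+1\le2B$, we obtain
$$Q_v(T)\le2B+Y_1+cY_2+cG(v,M),$$
where
$$Y_1=\sup_{0\le\tau\le T}\{a(\tau,T]-(\lambda+d)(T-\tau)\},\qquad Y_2=\max_{j\ge1}(\Lambda_j-j).$$

We bound the three random terms. Let $\nu_1>0$ solve $\lambda(e^{\nu_1}-1)=\nu_1(\lambda+d)$. The maximal inequality for the exponential martingale gives $\Prob{Y_1>\beta}\le e^{-\nu_1\beta}$. By Lemma~\ref{lem:erase}, $\E[y^{Y_2}]\le\sum_{j\ge1}(e/y)^j\le1$, so $\Prob{cY_2>\beta}\le e^{-\omega\beta/8}$. By Lemma~\ref{lem:contour}, the inequality $\psi\le\eta$, and (\ref{eq:peierls}), every integer $h\ge1$ satisfies
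$$\Prob{G(v,M)\ge h}\le y^{-h/12}\sum_{s\ge1}q^s\le y^{-h/12}.$$
Thus $\Prob{cG(v,M)>\beta}\le e^{-\omega\beta/96}$. This proves (\ref{eq:lagtail}) with $\nu_0=\frac13\min\{\nu_1,\omega/96\}$, which depends only on $\theta$.

Let $\ell=4B/\lambda+\beta$. If $\Delta_v(t)>\ell$, then $t>\ell$ and $Q_v(t)\ge a(t-\ell,t]$. In that case either $a(t-\ell,t]\le\lambda\ell/2$ or $Q_v(t)>2B+\lambda\beta/2$. The first event has probability at most $e^{-\lambda\ell/8}$. This proves (\ref{eq:agetail}) with $\alpha=\min\{\lambda/8,\lambda\nu_0/2\}$.

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}
Write $\zeta=e^{-2\kappa}$. By (\ref{eq:root}), $\lambda(e^{2\kappa}-1)=2(1-e^{-\kappa})<2\kappa$. Fix $\delta>0$ so small that $\rho=1-3\delta$ satisfies
\begin{equation}\label{eq:delta}
\rho\ge\lambda+3\delta,\qquad\lambda(e^{2\kappa}-1)<2\kappa\rho .
\end{equation}
Throughout this appendix $B$ is large. The constants $C$, and those implied by $\Omega(\cdot)$, depend only on $\theta$, $\delta$ and $g$.

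\subsection{A lag has a local cause}
Fix $v$ and $T$. We claim that there are a deterministic set $S$ of at most $(2B+1)^2$ nodes and an event $\mathcal E$ of probability at most $e^{-\Omega(B^2)}$ with the following property. Outside $\mathcal E$, if $k=I_v(T)+1\le a(T)$, then at least one of the following holds.
\begin{itemize}
\item[(A)] Two distinct relays in $S$ are not ready for $k$ at time $T$.
\item[(B)] $I_w(\tau)+(1-\delta)B+\rho(T-\tau)<k$ for some $w\in S$ and $\tau\in[0,T]$.
\end{itemize}

If $n\le2B$, take $S=V$ and $\mathcal E=\emptyset$. A node with positive lag is neither the source nor one of its neighbors. It is joined to the source by two internally disjoint paths. Each of them contains an interior relay that is not ready for $k$, so (A) holds.

Now let $n>2B$. From each of $o$ and $v$, take a horizontal and a vertical \emph{ray} in $V$, consisting of the next $B$ nodes in the direction of a farther side. Let $S$ be the union of the four rays. Set $\rho'=1-\delta$ and $c=\delta B/3$, so that $L=B/3$ and $c=\delta L$. By (\ref{eq:p}), $p\le e^{-\Omega(B)}$. Hence (\ref{eq:hyp}) holds with $y=(2p)^{-1/2}$, and $q\le e^{-\Omega(B)}$.

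Apply Lemma~\ref{lem:erase} with $M_0=\max\{M-B,-1\}$. Call the blocks $0,\dots,M_0$ \emph{old} and the blocks $M_0+1,\dots,M$ \emph{recent}. Let $\mathcal E$ be the event that one of the following fails.
\begin{enumerate}
\item No site in a recent block is erased.
\item Each ray contains a quiet node in each recent block.
\item $\Lambda_j\le j$ for all $j>B$.
\item $a(\tau,T]\le(\lambda+\delta)(T-\tau)$ whenever $0\le\tau\le T-B^2/6$.
\end{enumerate}
The first and third conditions fail with probabilities at most $B(4q)^n$ and $\sum_{j>B}(e/y)^j$, by Lemma~\ref{lem:erase}. The second fails with probability at most $4B\sum_{s\ge B}q^s$, by Lemma~\ref{lem:contour} and (\ref{eq:peierls}). The fourth fails with probability at most $e^{-\Omega(B^2)}$, by the exponential maximal inequality. So $\Prob{\mathcal E}\le e^{-\Omega(B^2)}$.

Suppose that $\mathcal E$ does not occur. A time $\tau$ in an old block lies in block $M-j+1$ for some $j>B$. Then $T-\tau\ge(j-2)L\ge jL/2\ge B^2/6$, and $c\Lambda(\tau,T]\le\delta Lj\le2\delta(T-\tau)$. By (\ref{eq:delta}),
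\begin{equation}\label{eq:old}
a(\tau)+\rho(T-\tau)-c\Lambda(\tau,T]\ge a(T)\ge k .
\end{equation}

Suppose also that (A) and (B) both fail. Then one ray from $o$ consists of ready nodes, so a node that is quiet in block $M$ has $I\ge k$ at time $T$. Define $F(t)=a(t)$ in old blocks, $F(t)=\min_{w\in S}I_w(t)$ for $t<T$ in recent blocks, and $F(T)=k$. At every time $t\le T$, some quiet node has $I\ge F(t)$. Put
$$b(t)=\min\Big\{F(t),\ \inf_{0\le\tau\le t}\big[F(\tau)+(1-\delta)B+\rho(t-\tau)-c\Lambda(\tau,t]\big]\Big\}.$$
Since $B-3c=(1-\delta)B$, this function satisfies (\ref{eq:ceiling}), whichever term gives $b(\tau)$. By (\ref{eq:old}), the first condition above, and the failure of (B), we have $b(T)=k$.

Lemma~\ref{lem:compare} now shows that every node that is quiet in block $M$ has $N\ge k$ at time $T$. One ray from $v$ consists of ready nodes and contains such a node. Hence $I_v(T)\ge k$. This contradiction proves the claim.

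\subsection{Upper bound}
Extend the Poisson processes to negative times, and set $Q_w=0$ there. For integers $i\ge1$, define
\begin{align*}
X_i(u)&=a(T-i,T]-\Pi_u(T-i+1,T]-B,\\
X_i^*&=a(T-i,T]-\rho(i-1)-(1-\delta)B+1 .
\end{align*}
For $\tau\ge0$ in $[T-i,T-i+1]$, we have $a(T)-I_w(\tau)\le Q_w(T-i)+a(T-i,T]$. Write $Q=Q_v(T)=a(T)-k+1$. A relay $u$ that is not ready for $k$ then satisfies $Q\le Q_u(T-i)+X_i(u)$ for some $i$. Similarly, (B) gives $Q\le Q_w(T-i)+X_i^*$ for some $i$.

Let $\kappa'=(1-\delta)\kappa$, $\nu=\min\{\kappa',\nu_0/4\}$ and $\phi(Q)=e^{\nu Q}\mathbf 1\{Q>0\}$. Either one of the earlier lags in (A) or (B) is positive, or they all vanish. Separating these cases gives, outside $\mathcal E$,
\begin{align}
\phi(Q)\le{}&\sum_{w\in S}\sum_{i\ge1}\phi(Q_w(T-i))\left(e^{\nu X_i(w)}+e^{\nu X_i^*}\right)\notag\\
&+\sum_{\substack{u,u'\in S\\u\ne u'}}\ \sum_{i,i'\ge1}e^{\kappa'(X_i(u)+X_{i'}(u'))}+\sum_{i\ge1}e^{2\kappa X_i^*}.\label{eq:rec}
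\end{align}

Let $\chi_j(h)=\lambda(e^{jh}-1)-j(1-e^{-h})$ for $j=1,2$. The function $\chi_2$ is strictly convex and vanishes at $0$ and $\kappa$, and $2\chi_1\le\chi_2$. So both functions are negative on $(0,\kappa)$. For $i\le i'$ and $u\ne u'$,
$$\E\left[e^{\kappa'(X_i(u)+X_{i'}(u'))}\right]\le C\,\zeta^{(1-\delta)B}\,e^{i\chi_2(\kappa')+(i'-i)\chi_1(\kappa')},$$
which is summable in $i$ and $i'$. In the same way, $\sum_i\E[e^{\nu X_i(w)}]\le Ce^{-\nu B}$. By (\ref{eq:delta}) and convexity, $\lambda(e^h-1)<h\rho$ for $0<h\le2\kappa$. Hence
$$\sum_{i\ge1}\E\left[e^{hX_i^*}\right]\le Ce^{-h(1-\delta)B}\qquad\text{for }h\in\{\nu,2\kappa\}.$$

Let $\Phi=\sup_{w,t}\E[\phi(Q_w(t))]$. By (\ref{eq:lagtail}), $\E[e^{2\nu Q_w(t)}]\le Ce^{4\nu B}$. So $\Phi$ is finite, and the Cauchy--Schwarz inequality gives $\E[\phi(Q);\mathcal E]\le e^{-\Omega(B^2)}$. By causality, $Q_w(T-i)$ is independent of $X_i(w)$ and $X_i^*$. Taking expectations in (\ref{eq:rec}), and then the supremum over $v$ and $T$, we get
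$$\Phi\le CB^2e^{-\nu(1-\delta)B}\,\Phi+CB^4\zeta^{(1-\delta)B}+e^{-\Omega(B^2)} .$$
For large $B$, the coefficient of $\Phi$ on the right is at most $1/2$. Therefore
$$\Prob{\Delta_v(t)\ne\Delta_o(t)}=\Prob{Q_v(t)>0}\le\Phi\le CB^4\zeta^{(1-\delta)B}.$$
Finally,
$$C_v(t)-C_o(t)\le g(B^2)\Prob{Q_v(t)>0}+\E\left[g(\Delta_v(t));\ \Delta_v(t)>B^2\right].$$
The last term is at most $e^{-\Omega(B^2)}$ by (\ref{eq:agetail}). Taking $\delta<\varepsilon$ proves part 1.

\subsection{Lower bound}
Let $u_1,u_2$ be the two neighbors of the corner source. They hear every packet when it is generated. Note that $\lambda/\zeta>1>\sqrt\zeta$, and consider a time window of length $B/(\lambda/\zeta-\sqrt\zeta)$. Let $D_i(\cdot)$ be the number of packets minus the number of energy arrivals at $u_i$, both counted from the start of the window.

Inside the window, change the packet rate to $\lambda/\zeta$ and the energy rates of $u_1,u_2$ to $\sqrt\zeta$. By (\ref{eq:root}), the density of the original law with respect to the new one is $\zeta^{(D_1+D_2)/2}$, evaluated at the end of the window. Under the new law, with probability tending to one, both $D_i$ stay within $\delta B$ of the straight line from $0$ to $B$. Under the original law, this event therefore has probability at least $\frac12\zeta^{(1+\delta)B}$.

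On this event, each of the two batteries ends the window with at most $2\delta B+1$ energy packets. To see this, note that every new packet consumes energy while the battery is non-empty. If the battery of $u_i$ is never empty in the window, its final level is at most $B-D_i\le\delta B$. Otherwise it either ends empty, or has a last moment at which its level rises from $0$ to $1$. After that moment, $D_i$ falls by at most $2\delta B$.

Next, require at least $2\delta B+1$ packets and no energy at $u_1,u_2$ in a further window of length $\delta B$. This has probability at least $e^{-C_\theta\delta B}$, where $C_\theta$ depends only on $\theta$. It leaves both batteries empty.

Choose $0<\beta_1<\beta_2$ with $g(\beta_1)<g(\beta_2)$. For $t\ge B^2$, place the two windows so that the second ends at $t-\beta_2$. Require that no energy reaches $u_1,u_2$ in $(t-\beta_2,t]$, and that a packet is generated in $(t-\beta_1,t]$. These two requirements have a positive probability that does not depend on $B$. When all of the above occurs, $\Delta_o(t)\le\beta_1$ and $\Delta_v(t)\ge\beta_2$ for every $v$ with $|v|\ge2$. Since $\Delta_v\ge\Delta_o$ always,
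$$C_v(t)-C_o(t)\ge C^{-1}\zeta^{(1+\delta)B}e^{-C_\theta\delta B}.$$
Taking $\delta$ small proves part 2.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Let $h=-\ln\sigma$. Then $1+\omega=h/(1-e^{-h})\ge1+h/2$, so $h\le2\omega$. If $\omega B\le1/3$, then $\sigma^B\ge e^{-2/3}>1/2\ge1-p_c$. This verifies the sufficient condition in the statement.

For a unit-rate Poisson process $\Pi$, the process $X(\tau)=\lambda\tau-\Pi(\tau)$ has no upward jumps and tends to $-\infty$. Moreover, $\sigma^{-X}$ is a martingale. So $X$ reaches a level $l>0$ with probability $\sigma^l$. Choose $\delta>0$ with $\sigma^{B+2\delta}>1-p_c$, and put $\epsilon=\delta/\lambda$. Rounding $\tau$ down to a multiple of $\epsilon$ lowers $X(\tau)$ by at most $\delta$.

Call $u$ \emph{slow at $t$} if
\begin{equation}\label{eq:slow}
\lambda i\epsilon-\Pi_u(t-i\epsilon,t]\ge B+\delta\qquad\text{for some }i\in\{1,\dots,R\}.
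\end{equation}
We fix $R$ so large that this event has probability greater than $1-p_c$. At any fixed $t\ge R\epsilon$, the nodes that are not slow form a subcritical site percolation. Let $E(u,u',t)$ be the event that $u$ and $u'$ are joined by a path whose interior nodes are not slow at $t$. Then there are $C_1\ge1$ and $\kappa_1>0$ such that
\begin{equation}\label{eq:decay}
\Prob{E(u,u',t)}\le C_1e^{-\kappa_1\|u-u'\|_1}.
\end{equation}

Let $u$ be a relay. Trace packet $I_u(t)$ back along its route to the source, or take any path to the source if $I_u(t)=0$. Let $u'$ be the first node after $u$ that is slow at $t$ or equals $o$. Then $E(u,u',t)$ occurs, and $I_u(t)\le N_{u'}(t)$. If $u'\ne o$, then Lemma~\ref{lem:minplus} and (\ref{eq:slow}) give a time $t'=t-i\epsilon$, $1\le i\le R$, with
\begin{equation}\label{eq:step}
I_u(t)\le I_{u'}(t')+\lambda(t-t')-\delta .
\end{equation}
Start from $(u_0,t_0)=(v,t)$. Repeat this step $J=\lfloor\kappa_2|v|\rfloor$ times, or until the source is reached. Here $\kappa_2>0$ is chosen below, and we assume $t\ge JR\epsilon$.

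Suppose that the source is reached at step $j\le J$. Then the events $E_l=E(u_l,u_{l+1},t_l)$, $0\le l<j$, all occur, and $\sum_l\|u_{l+1}-u_l\|_1\ge|v|$. Fix the nodes and times. The event $E_l$ depends only on energy arrivals in $(t_l-R\epsilon,t_l]$. So the events whose indices lie in one residue class modulo $R$ are independent. Taking the geometric mean of the resulting $R$ bounds gives
$$\Prob{\textstyle\bigcap_lE_l}\le\prod_l\Prob{E_l}^{1/R}.$$
Now use (\ref{eq:decay}) and sum over the nodes and times. The probability of reaching the source at step $j$ is at most
$$C_2^{\,j}\,e^{-\kappa_1|v|/(2R)},\qquad\text{where }C_2=RC_1\sum_{u\in\Z^2}e^{-\kappa_1\|u\|_1/(2R)} .$$
For small $\kappa_2$, the sum of these bounds over $j\le J$ is exponentially small in $|v|$.

If the source is not reached, then (\ref{eq:step}) applies $J$ times. Since $I_{u_J}(t_J)\le a(t_J)$, we get
$$Q_v(t)\ge J\delta+a(t_J,t]-\lambda(t-t_J).$$
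The difference $t-t_J$ takes at most $JR$ values, none exceeding $JR\epsilon$. By a Chernoff bound and a union bound, $Q_v(t)\ge J\delta/2$ except with probability exponentially small in $J$.

If, in addition, $\Delta_v(t)\le J\delta/(4\lambda)$, then at least $J\delta/2$ packets were generated in the last $J\delta/(4\lambda)$ time units. This too has exponentially small probability. The theorem follows on taking $\kappa$ small and $C$ large.

\end{document}
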